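# Learning to Predict Cycles: A Square-Root Threshold for Sampling, Counting and Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The main obstacle to fitting an exponential family over combinatorial structures is its partition function. For cycles through $n$ places, this function is NP-hard to compute, and existing approximation schemes require arc weights of comparable size. Let $B$ be the ratio of the largest to the smallest arc weight. We determine how well the partition function can be approximated for every $B$ outside a constant-factor window around $\sqrt n$:

(i) If $B\le 0.7\sqrt n$, there is a fully polynomial randomised approximation scheme. For Hamiltonian cycles, the Markov chain that cuts the current cycle at random and reassembles the pieces uniformly has relaxation time $O(B)$.

(ii) If $B\ge C\sqrt n$ for an absolute constant $C$, the best factor achievable in polynomial time is $(1+B/n)^{\Theta(n)}$, unless NP = RP.

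The achievable factor therefore jumps from $1+\epsilon$ to $\exp(\Theta(\sqrt n))$. Maximum likelihood training has the same threshold. It takes polynomial time when arc scores are bounded by $\frac14\ln n-\frac15$, and it is NP-hard when this bound is raised by an absolute constant.

## Notational Conventions

- $[n]=\{1,\dots,n\}$ is the set of places, with $n\ge3$.
- A pair $(i,j)$ is an *arc* if $i\ne j$ and a *loop* if $i=j$. Both are called *elements*.
- For a matrix $M$ and a set $F$ of elements, $M(F)=\prod_{e\in F}M_e$.
- $F+e$ and $F-e$ denote insertion and deletion of an element.
- An *FPRAS* returns a $(1\pm\epsilon)$-approximation with probability at least $3/4$, in time polynomial in the input size and $1/\epsilon$.
- Irrational weights are rounded to polynomially many bits. A relative change of $\eta$ in each entry changes the weight of a cycle by a factor within $(1\pm\eta)^n$, so we ignore rounding.

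## 1 Introduction

Conditional random fields (Lafferty et al., 2001) became practical because dynamic programming computes their partition function on sequences. No such method is available when the output must satisfy a global constraint, such as forming a single cycle. Vembu (2009) proposed to rely instead on the ability to sample outputs uniformly at random, and used route prediction as the main example.

That thesis proves two results about the partition function of routes (see also Vembu et al., 2009). Exact computation is NP-hard when arc scores are of order $n\ln n$. In the other direction, a uniform sampler yields an approximation scheme whose running time contains the factor $\exp(2\|w\|R)$, where $w$ is the parameter vector and $R$ bounds the feature norm. This factor is polynomial only for models in which all routes have the same probability up to a polynomial factor. The range between these results contains nearly every model one would want to learn.

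### 1.1 Exponential Families on Routes

A *route* is a directed cycle through at least three places, together with a loop at every place it skips. It is thus a permutation of $[n]$, viewed as a set of $n$ elements. A *tour* is a route without loops. Call an $n\times n$ matrix $A$ *$B$-bounded* if
$$1\le A_{ij}\le B\quad(i\ne j),\qquad 0\le A_{ii}\le B .$$
It defines
$$Z(A)=\sum_{\text{routes }y}A(y),\qquad p(y)=\frac{A(y)}{Z(A)} .$$
A zero diagonal gives the model on tours. A symmetric matrix gives the model on undirected cycles, each counted twice.

The exponential family with arc scores $|s_{ij}|\le\rho$ corresponds to
$$A_{ij}=e^{\rho+s_{ij}},\qquad A_{ii}=e^{\rho}\ \ (\text{or }0\text{ for tours}),\qquad B=e^{2\rho}.\tag{1}$$

### 1.2 Goals and Contributions

Our goal is to find how strong the weights can be before inference and learning become intractable.

**An algorithm below the threshold.** Consider the following chain, **Cut**, on tours. From the current tour,

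1. delete each arc $e$ independently with probability $1/A_e$, and
2. join the resulting paths in a uniformly random cyclic order.

If no arc is deleted, the chain stays where it is. Step 2 is one call to a uniform sampler for cyclic permutations.

**Theorem 1.** *Fix $\beta<1/\sqrt2$, and consider $B$-bounded matrices with $B\le\beta\sqrt n$.*

*(a) One can sample from $p$ within total variation distance $\epsilon$ in time polynomial in the input size and $\ln(1/\epsilon)$.*

*(b) If the diagonal is zero and $n\ge n_0(\beta)$, then* **Cut** *has stationary distribution $p$ and relaxation time $O_\beta(B)$.*

*(c) There is an FPRAS for $Z(A)$.*

In this range, the probabilities of two routes can differ by a factor $n^{\Omega(n)}$.

**Matching bounds above the threshold.**

**Theorem 2.** *There are constants $C,c,c'>0$ such that the following holds for all functions $B=B(n)\ge C\sqrt n$ and $d=d(n)\in[0,\sqrt n]$ computable in time polynomial in $n$.*

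*(a) It is NP-hard to approximate $Z(A)$ within a factor $(1+B/n)^{cn}$, even if $A$ is symmetric, has off-diagonal entries in $\{1,B\}$, and has all diagonal entries equal to $d$.*

*(b) A randomised polynomial-time algorithm approximates $Z(A)$ within a factor $(1+B/n)^{c'n}$ for every $B$-bounded $A$.*

For $C\sqrt n\le B\le n$, the optimal factor is thus $e^{\Theta(B)}$.

**The complexity of training.** Let $\mathcal Y$ be the set of routes or the set of tours. Each input $x$ supplies arc feature vectors $\phi_{ij}(x)$ of Euclidean norm at most $1$. Let $\phi(x,y)$ be their sum over the arcs of $y$. Given examples $(x_1,y_1),\dots,(x_M,y_M)$ and $\epsilon>0$, the problem $\mathrm{Train}(\rho)$ asks for a parameter $w$ that minimises
$$\frac1M\sum_{l=1}^M\Big[\ln\sum_{y\in\mathcal Y}e^{\langle w,\phi(x_l,y)\rangle}-\langle w,\phi(x_l,y_l)\rangle\Big]\quad\text{subject to }\|w\|\le\rho\tag{2}$$
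to within additive error $\epsilon$. The objective value itself need not be returned.

**Theorem 3.** *(a) For $0<\rho\le\frac14\ln n-\frac15$, a randomised algorithm solves $\mathrm{Train}(\rho)$ with probability at least $3/4$, in time polynomial in the input size and $1/\epsilon$.*

*(b) There is a constant $C'$ such that, unless NP = RP, no such algorithm exists for $\rho=\frac14\ln n+C'$, even with one-dimensional features.*

### 1.3 Outline

Section 2 rewrites the partition function as a sum over systems of paths. Section 3 proves the hardness result. Section 4 analyses the Markov chains, Section 5 approximates the partition function, and Section 6 treats training.

### 1.4 Bibliographical Notes

Dyer et al. (1998) gave an FPRAS for counting Hamiltonian cycles in undirected graphs of minimum degree $\alpha n$ with $\alpha>1/2$. Zhang (2008) treated digraphs with $\alpha>3/4$. The setting closest to ours is that of Barvinok (2013), who studied complete graphs with a fixed weight ratio and obtained a quasi-polynomial approximation factor. All three works compare Hamiltonian cycles with cycle covers, and so does our proof of Theorem 2(b). We are not aware of an earlier FPRAS for a ratio $B$ that grows as a power of $n$.

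Theorem 1 uses a different method. The auxiliary variables of Section 2 are in the style of Edwards and Sokal (1988), and **Cut** is an instance of the field dynamics of Chen et al. (2021).

Lemma 7 is known. It comes from the Bochner identity of Boudou et al. (2006). Chen et al. (2025) obtained such a criterion for downward-closed set systems and applied it to independent sets and matchings. We include a proof for completeness. Applied directly to cycles, the criterion fails on nearly complete configurations once $B$ is large. We show that it holds when more than about $2B$ paths remain, and we control the other configurations by a drift argument.

The passage from training to counting by convex duality follows an idea of Bresler et al. (2014) and Montanari (2015).

## 2 Routes and Fragments

Put $W_{ij}=A_{ij}-1$ for $i\ne j$, and $W_{ii}=A_{ii}$. A *fragment* is a set $F$ of elements such that

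- $W(F)>0$;
- every place has in-degree and out-degree at most one;
- $F$ has no cycles other than loops, and has at most $n-3$ loops.

The family $\mathcal F$ of fragments is closed under taking subsets. The places without loops form $r(F)=n-|F|\ge1$ directed paths, where an isolated place counts as a path. A *completion* of $F$ is a route obtained by joining these paths in a cyclic order. There are $(r(F)-1)!$ completions. Define
$$\tilde Z=\sum_{F\in\mathcal F}W(F)\,(r(F)-1)!,\qquad \nu(F)=\frac{W(F)\,(r(F)-1)!}{\tilde Z}.$$

To *cut* a route $y$, delete each of its arcs $e$ independently with probability $1/A_e$ and keep its loops. Let $q(y)\in[1/B,1]$ be the probability that at least one arc is deleted.

**Lemma 4.** *If $y$ is a completion of $F$, then $A(y)\Pr[\text{cutting }y\text{ leaves }F]=W(F)$. Consequently, a uniform completion of $F\sim\nu$ has distribution $\tilde p(y)=A(y)q(y)/\tilde Z$, and*
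$$\tilde Z\le Z(A)\le B\tilde Z .$$

*Proof.* In the product $A(y)\Pr[\cdot]$, a kept arc contributes $A_e(1-1/A_e)=W_e$, a deleted arc contributes $1$, and a loop contributes $A_{ii}=W_{ii}$. If $A(y)>0$, every outcome of cutting other than $y$ itself is a fragment of which $y$ is a completion. Summing over these fragments gives $A(y)q(y)$, and hence the formula for $\tilde p$. Summing over $y$ gives $\tilde Z=\sum_yA(y)q(y)$. ∎

Lemma 4 suggests where the threshold lies. Cutting a tour leaves at least $n/B$ paths on average. Adding an arc $e$ to a fragment with $r$ paths multiplies its weight by $W_e/(r-1)$, which is then at most about $B^2/n$. We will see that the problem is easy when this number is small and hard when it is large.

## 3 Hardness of Approximating the Partition Function

We use the following result.

**Theorem 5** (Papadimitriou and Yannakakis, 1993; Arora et al., 1998). *There are constants $\Delta$ and $\gamma\in(0,1)$ for which the following is NP-hard. Given a graph $G_0$ with $m_0$ vertices and maximum degree at most $\Delta$, and an integer $t_0\in[m_0]$, distinguish these cases:*

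- *Yes: the vertices can be partitioned into $t_0$ paths.*
- *No: every partition into paths has at least $t_0+\gamma m_0$ paths.*

This is the gap version of the travelling salesman problem with distances one and two, in which the unit distances form a graph of bounded degree. The optimal tour length is within one of $m_0$ plus the least number of paths.

The reduction places the graph next to a large clique of heavy arcs. A route pays a penalty each time it leaves the clique, which leaves the graph few opportunities to use light arcs.

*Proof (of Theorem 2(a)).* Put $C_1=(e^3(2\Delta+4))^{8/\gamma}$ and $C=2C_1$. Given $(G_0,t_0)$, let $n=\max\{m_0,\lceil16/\gamma\rceil\}^2$, and define
$$m=\lfloor\min\{B/C_1,\ n/2\}\rfloor,\qquad N=n-m,\qquad \lambda=B/m\ge C_1 .$$
Then $m\ge\sqrt n$. Hence $m$ is at least each of $m_0$, $16/\gamma$, $d$ and $2n/B$.

Let $G$ consist of $j=\lfloor m/m_0\rfloor$ copies of $G_0$ and $m-jm_0$ isolated vertices. Put $t=jt_0+m-jm_0$. In the yes case, $G$ has a partition into $t$ paths. In the no case, every partition has at least $t+\gamma m/2$ paths.

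Split $[n]$ into the vertex set $S$ of $G$ and a set $R$ of size $N$. Give weight $B$ to both orientations of every edge of $G$ and to all arcs inside $R$. Give weight $1$ to all other arcs and weight $d$ to all loops.

*Yes case.* Orient the $t$ paths. Consider the tours that traverse $R$ in any order and then the $t$ paths in any order. Since $t!\ge m^te^{-m}$,
$$Z(A)\ge N!\,t!\,B^{N-1}B^{m-t}\ge N!\,B^{n-1}\lambda^{-t}e^{-m}.\tag{3}$$

*No case.* The matrix $W$ vanishes between $S$ and $R$. Each fragment therefore splits into a part $F_S$ with $a$ paths and a part $F_R$ with $b$ paths. As $(a+b-1)!\le2^{a+b}a!\,b!$, Lemma 4 gives
$$Z(A)\le B\Big(\sum_{F_S}W(F_S)2^aa!\Big)\Big(\sum_{F_R}W(F_R)2^bb!\Big).$$

There are at most $(\Delta+2)^m$ choices of $F_S$, since each vertex has an outgoing arc, a loop, or neither. If $F_S$ has $\ell$ loops, then $a+\ell\ge t+\gamma m/2$, and
$$W(F_S)2^aa!\le B^{m-a-\ell}d^\ell\,2^mm^a\le2^mB^m\lambda^{-t-\gamma m/2}.$$

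A part $F_R$ with $s$ loops, together with an ordering of its $b$ paths, is specified by listing its $N-s$ other places in order and marking where the paths begin. There are at most $\frac{N!}{s!}\binom Nb$ ways to do this. Since $W(F_R)\le B^{N-b}$,
$$\sum_{F_R}W(F_R)2^bb!\le\sum_{s,b}\frac{N!}{s!}\binom Nb2^bB^{N-b}\le e\,N!\,B^N(1+2/B)^N\le N!\,B^Ne^{1+m}.$$
Altogether,
$$Z(A)\le N!\,B^{n+1}e^{1+m}(2\Delta+4)^m\lambda^{-t-\gamma m/2}.\tag{4}$$

*The gap.* Let $\Gamma$ be the ratio of the bound (3) to the bound (4). We have $eB^2=em^2\lambda^2\le e^m\lambda^2$, so
$$\Gamma\ge\frac{\lambda^{\gamma m/2-2}}{(e^3(2\Delta+4))^m}\ge\lambda^{\gamma m/4}.$$
The last step uses $2\le\gamma m/8$ and $\lambda\ge C_1$.

Put $\Lambda=n\ln(1+B/n)$, and note that $\Lambda\le B$. If $B/C_1\le n/2$, then $m\ln\lambda\ge m\ge B/(2C_1)$. Otherwise $m\ge n/3$ and $\lambda\ge2B/n\ge1+B/n$. In both cases $\ln\Gamma\ge\gamma\Lambda/(8C_1)$. An approximation within the factor $e^{c\Lambda}$, where $c=\gamma/(20C_1)$, therefore separates the yes case from the no case. ∎

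## 4 Sampling Techniques

We first analyse a chain that inserts and deletes single elements of a fragment. We then transfer the result to **Cut**.

### 4.1 Basics of Birth and Death Chains

Let $\mu$ be a positive probability distribution on a finite family $\mathcal U$ that is closed under taking subsets. For $F\in\mathcal U$ and $e\notin F$ with $F+e\in\mathcal U$, write
$$c_e(F)=\frac{\mu(F+e)}{\mu(F)},\qquad D_ef(F)=f(F+e)-f(F).$$
For all other $e$, both quantities are zero. Put $c_{ee'}(F)=c_e(F)\,c_{e'}(F+e)$, read as zero if $c_e(F)=0$. This is symmetric in $e,e'$ and vanishes when $e=e'$.

The *birth and death chain* inserts $e$ at rate $c_e(F)$ and deletes each element at rate $1$. It is irreducible and reversible with respect to $\mu$. Its generator and Dirichlet form are
$$Lf(F)=\sum_ec_e(F)D_ef(F)-\sum_{e\in F}D_ef(F-e),\qquad \mathcal E(f)=\mathbb E_\mu\sum_ec_e\,(D_ef)^2 .$$

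The *relaxation time* of a reversible chain is the least $\tau$ such that the variance of every function is at most $\tau$ times its Dirichlet form. A discrete-time reversible chain with non-negative spectrum, started at a state of stationary probability $\pi_0$, is within total variation distance $\epsilon$ of stationarity after $\lceil\tau\ln(1/(\epsilon\pi_0))\rceil$ steps (Sinclair, 1992).

For the distribution $\nu$ on fragments, every permitted insertion has rate $c_e(F)=W_e/(r(F)-1)$. The central estimate of the paper is the following.

**Proposition 6.** *Let $3\le k\le n$ be an integer and let $0<\delta<1$. Suppose that*

*(A) $W_e\le(1-\delta)k/2$ for every element $e$, and*

*(B) $\sum_ec_e(F)\le(1-\delta)^2(n-r(F)+1)$ whenever $2\le r(F)\le k$.*

*Then $\operatorname{Var}_\nu f\le\delta^{-2}\mathcal E(f)$ for every $f:\mathcal F\to\mathbb R$.*

The proof needs two lemmas.

**Lemma 7** (Boudou et al., 2006; Chen et al., 2025). *Suppose that, for every $F\in\mathcal U$ and every real vector $a$,*
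$$\sum_{e,e'}c_{ee'}a_ea_{e'}\le\Big(\sum_ec_ea_e\Big)^2+(1-\delta)\sum_ec_ea_e^2 .\tag{5}$$
*Then $\operatorname{Var}_\mu f\le\delta^{-1}\mathcal E(f)$ for every $f$.*

*Proof.* Write $Lf=X-Y$ for the two sums in the generator. Put $a_e=D_ef(F)$. When $c_{ee'}(F)>0$, put $h_{ee'}=D_{e'}f(F+e)-D_{e'}f(F)$, which is symmetric in $e,e'$.

For any function $u$, we have $\mathbb E\sum_{e\in F}u(F-e,e)=\mathbb E\sum_ec_e(F)u(F,e)$. Applying this identity once to $XY$, and twice to the off-diagonal terms of $Y^2$, gives
$$\mathbb E[XY]=\mathbb E\sum_{e,e'}c_{ee'}\,a_e(a_{e'}+h_{ee'}),$$
$$\mathbb E[Y^2]=\mathcal E(f)+\mathbb E\sum_{e,e'}c_{ee'}(a_e+h_{ee'})(a_{e'}+h_{ee'}).$$
By symmetry, the terms linear in $h$ cancel in $\mathbb E[Y^2]-2\mathbb E[XY]$. Therefore
$$\mathbb E(Lf)^2=\mathcal E(f)+\mathbb E\Big[\Big(\sum_ec_ea_e\Big)^2-\sum_{e,e'}c_{ee'}a_ea_{e'}\Big]+\mathbb E\sum_{e,e'}c_{ee'}h_{ee'}^2\ \ge\ \delta\,\mathcal E(f).$$
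Taking $f$ to be an eigenfunction shows that every non-zero eigenvalue of $-L$ is at least $\delta$. ∎

Call two pairs $(u,v),(u',v')\in[r]^2$ *compatible* if $u\ne u'$, $v\ne v'$ and $(u',v')\ne(v,u)$.

**Lemma 8.** *Let $r\ge3$, and let $z$ be a real $r\times r$ array with sum $\sigma$ and sum of squares $\|z\|^2$. Summing over ordered pairs,*
$$\sum_{e,e'\text{ compatible}}z_ez_{e'}\le\frac{r-2}{r-1}\,\sigma^2+2\|z\|^2 .$$

*Proof.* By inclusion and exclusion, the left side equals
$$\sigma^2-\sum_u\Big(\sum_vz_{uv}\Big)^2-\sum_v\Big(\sum_uz_{uv}\Big)^2+\|z\|^2-\sum_{u\ne v}z_{uv}z_{vu}.$$
By the Cauchy–Schwarz inequality, the squared row sums total at least $\sigma^2/r$, and so do the squared column sums. The last sum has absolute value at most $\|z\|^2$. It remains to note that $1-2/r\le(r-2)/(r-1)$. ∎

*Proof (of Proposition 6).* Let $\mathcal U=\{F\in\mathcal F:r(F)\ge k\}$, which is closed under taking subsets. Let $\mu$ be $\nu$ conditioned on $\mathcal U$. Subtract a constant from $f$ so that $\mathbb E_\mu f=0$. Using the rates of $\nu$, define
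$$T_r=\sum_{r(F)=r}\nu(F)f(F)^2,\qquad \mathcal E_r=\sum_{r(F)=r}\nu(F)\sum_ec_e(F)(D_ef(F))^2 .$$

*Step 1: at least $k$ paths.* We verify (5) for $\mu$ at a fragment $F\in\mathcal U$ with $r$ paths. If $r\le k+1$, no two elements can be inserted within $\mathcal U$, and the left side of (5) is zero.

Suppose that $r\ge k+2$, and number the paths. Identify the arc from the end of path $u$ to the start of path $v\ne u$ with the pair $(u,v)$. If path $u$ is a single place, identify its loop with $(u,u)$. Every insertable element has one of these forms.

Two insertable elements can be inserted together exactly when they are compatible. Indeed, they must have different tails and different heads, and must not close a cycle. The limit on loops plays no part, because at least three paths remain. For compatible elements, $c_{ee'}=\frac{r-1}{r-2}c_ec_{e'}$.

Apply Lemma 8 with $z_e=c_ea_e$. It gives
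$$\sum_{e,e'}c_{ee'}a_ea_{e'}\le\Big(\sum_ec_ea_e\Big)^2+\frac{2(r-1)}{r-2}\sum_ec_e^2a_e^2 .$$
By (A), $\frac{2(r-1)}{r-2}c_e\le\frac{2W_e}{r-2}\le1-\delta$. This proves (5), and Lemma 7 yields
$$T_\ge:=\sum_{r\ge k}T_r\le\delta^{-1}\sum_{r>k}\mathcal E_r .\tag{6}$$

*Step 2: fewer than $k$ paths.* Let $2\le r\le k$. A fragment with $r-1$ paths has $n-r+1$ elements, and any of them can be deleted. Hence
$$(n-r+1)\,T_{r-1}=\sum_{r(F)=r}\nu(F)\sum_ec_e(F)\big(f(F)+D_ef(F)\big)^2 .$$
Use $(x+y)^2\le x^2/(1-\delta)+y^2/\delta$ and then (B), to obtain
$$T_{r-1}\le(1-\delta)T_r+\delta^{-1}\mathcal E_r .$$
Sum over $r=2,\dots,k$, and write $T_<=\sum_{r<k}T_r$. This gives
$$\delta T_<\le(1-\delta)T_\ge+\delta^{-1}\sum_{r\le k}\mathcal E_r .$$
Adding $\delta T_\ge$ to both sides and using (6), we get $\delta(T_<+T_\ge)\le\delta^{-1}\mathcal E(f)$. The claim follows, since $\operatorname{Var}_\nu f\le T_<+T_\ge$. ∎

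### 4.2 Sampling Routes

Condition (A) asks for $k$ to be at least about $2B$, and condition (B) holds when $k$ is at most about $n/B$. Both can be met below the threshold.

*Proof (of Theorem 1(a)).* Choose $\delta\in(0,1)$ with $2\beta^2<(1-\delta)^3$, and put $k=\lceil2B/(1-\delta)\rceil\ge3$. Then (A) holds.

A fragment with $r\ge2$ paths has at most $r^2$ insertable elements, so
$$\sum_ec_e(F)\le\frac{r^2B}{r-1}\le(r+2)B .$$
For $n\ge n_0(\beta)$ we have $k\le n$ and
$$(k+2)B\le\frac{2\beta^2n}{1-\delta}+3\sqrt n\le(1-\delta)^2(n-k).$$
Thus (B) holds. Smaller values of $n$ are handled by enumeration.

The total rate out of any fragment is at most $n+(n+2)B\le3nB$. Hence $I+L/(6nB)$ is a lazy Markov chain, and Proposition 6 bounds its relaxation time by $6nB/\delta^2$. Also, $\nu(\emptyset)\ge1/(nB^n)$, because $\tilde Z\le n!\,B^n$. Running this chain from the empty fragment therefore samples $\nu$ to any desired accuracy within the stated time.

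Draw a uniform completion $y$ of the sampled fragment, and accept it with probability $1/(Bq(y))$. Suppose first that the fragment has distribution exactly $\nu$. By Lemma 4, an accepted route has distribution $p$, and the acceptance probability is
$$\frac{Z(A)}{B\tilde Z}\ge\frac1B .\tag{7}$$
Make $K=\lceil B\ln(2/\epsilon)\rceil$ attempts, each with sampling error at most $\epsilon/(2K)$. Return the first accepted route, or an arbitrary tour if there is none. ∎

*Remark.* Proposition 6 also covers some matrices with much larger entries. If $n\ge5$ and every row of $W$ sums to at most $n/6$, then $\sum_ec_e(F)\le n/3$. Conditions (A) and (B) then hold with $k=\lceil n/2\rceil$ and $\delta=1/6$. The sampler above and the FPRAS below apply, although individual entries may be of order $n$.

### 4.3 Mixing Time Analysis of Cut

*Proof (of Theorem 1(b)).* Draw $y\sim p$ and cut it. By Lemma 4, given that the outcome is the fragment $F$, the tour $y$ is a uniform completion of $F$. So **Cut** resamples $y$ from its conditional distribution given the outcome of cutting. It is therefore reversible with respect to $p$ and has non-negative spectrum. Its Dirichlet form at a function $h$ on tours is
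$$\frac{\tilde Z}{Z(A)}\,\mathbb E_\nu\operatorname{Var}(h\mid F),\tag{8}$$
where conditioning on $F$ refers to a uniform completion.

Put $f(F)=\mathbb E[h\mid F]$. Fix a fragment $F$ with $r\ge3$ paths, and let $a_e=D_ef(F)$. A uniform completion contains a given joining arc with probability $1/(r-1)$. It contains two given distinct joining arcs with probability $1/((r-1)(r-2))$ if they are compatible, and never otherwise.

Let $X=\sum_ea_e\mathbf 1[e\in y]$. Lemma 8 gives
$$\operatorname{Var}(X\mid F)\le\frac{\|a\|^2}{r-1}\Big(1+\frac2{r-2}\Big)\le\frac{3\|a\|^2}{r-1}.$$
Conditioning a uniform completion of $F$ on containing $e$ gives a uniform completion of $F+e$. Hence $\operatorname{Cov}(h,X\mid F)=\|a\|^2/(r-1)$. By the Cauchy–Schwarz inequality, $\|a\|^2/(r-1)\le3\operatorname{Var}(h\mid F)$, and so
$$\sum_ec_e(F)a_e^2\le3B\operatorname{Var}(h\mid F).$$
This also holds for $r\le2$, where the completion is unique and $a=0$.

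The law of total variance and Proposition 6 now give
$$\operatorname{Var}_{\tilde p}h=\mathbb E_\nu\operatorname{Var}(h\mid F)+\operatorname{Var}_\nu f\le(1+3B/\delta^2)\,\mathbb E_\nu\operatorname{Var}(h\mid F).$$
Finally, every tour has $q(y)\ge1-e^{-n/B}\ge1/2$. Thus $p\le2(\tilde Z/Z(A))\,\tilde p$ pointwise, and
$$\operatorname{Var}_ph\le\mathbb E_p(h-\mathbb E_{\tilde p}h)^2\le2\,\frac{\tilde Z}{Z(A)}\operatorname{Var}_{\tilde p}h .$$
Comparing with (8), the relaxation time is at most $2+6B/\delta^2$. ∎

Every tour has probability at least $1/(n!\,B^n)$. So **Cut** mixes from any starting tour in $O_\beta(B(n\ln n+\ln\epsilon^{-1}))$ steps.

## 5 Approximating the Partition Function

### 5.1 Using the Sampler

We use the standard telescoping product (Jerrum and Sinclair, 1996).

*Proof (of Theorem 1(c)).* Let $0<\epsilon<1$. For $0<s\le1$, let $\tilde Z_s$ and $\nu_s$ be defined with $sW$ in place of $W$. Conditions (A) and (B) still hold, so we can sample $\nu_s$.

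Put $s_j=(1+1/n)^{-j}$, and choose $J=O(n\ln(n/\epsilon))$ with $s_Jn^2B\le\epsilon/8$. Then
$$1\le\frac{\tilde Z_{s_J}}{(n-1)!}\le\prod_e(1+s_JW_e)\le e^{\epsilon/8}.$$
Each ratio
$$\frac{\tilde Z_{s_{j+1}}}{\tilde Z_{s_j}}=\mathbb E_{\nu_{s_j}}(1+1/n)^{-|F|}$$
is the mean of a random variable with values in $[1/e,1]$. By (7), the ratio $Z(A)/(B\tilde Z)$ is an acceptance probability of at least $1/B$.

By Hoeffding's inequality, polynomially many exact samples estimate all $J+1$ ratios within relative error $\epsilon/(8(J+1))$, with probability at least $7/8$. Take the sampling errors small enough that they sum to at most $1/8$. Combining the estimates gives $Z(A)$ within a factor $1\pm\epsilon$, with probability at least $3/4$. ∎

### 5.2 Using the Permanent

Above the threshold, a comparison with the permanent matches the lower bound of Section 3.

**Proposition 9.** *For every $B$-bounded matrix $A$,*
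$$Z(A)\le\operatorname{per}A\le\Big(n^2B^3+n\sum_{s=0}^n\frac{B^s}{s!}\Big)Z(A).$$

*Proof.* The first inequality holds because routes are permutations.

At most $n^2$ permutations have more than $n-3$ fixed points. Each agrees, outside some three places, with a route whose cycle visits just those places. Its weight is therefore at most $B^3Z(A)$.

For every other permutation, expand $A_e=1+W_e$ on its arcs. The total weight of these permutations is then at most
$$\sum_HW(H)\,(n-|H|)!,$$
where $H$ ranges over the sets with $W(H)>0$, with in-degrees and out-degrees at most one, and with at most $n-3$ loops.

Suppose that $H$ has $s$ cycles other than loops. Delete one arc from each by a fixed rule. The result is a fragment $F$ with $r=n-|H|+s$ paths, and $W(H)\le B^sW(F)$. We recover $H$ from $F$ by naming the $s$ paths to be closed. The sum is therefore at most
$$\sum_FW(F)\sum_{s=0}^r\binom rsB^s(r-s)!=\sum_FW(F)\,r!\sum_{s=0}^r\frac{B^s}{s!}\le n\tilde Z\sum_{s=0}^n\frac{B^s}{s!}.$$
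Now use $\tilde Z\le Z(A)$. ∎

*Proof (of Theorem 2(b)).* The permanent of a non-negative matrix has an FPRAS (Jerrum et al., 2004). It remains to bound the factor in Proposition 9. Since $n(n-1)\cdots(n-s+1)\ge(n/e)^s$,
$$\sum_{s=0}^n\frac{B^s}{s!}\le\sum_{s=0}^n\binom ns\Big(\frac{eB}n\Big)^s=(1+eB/n)^n\le(1+B/n)^{en}.$$
Also $n^2B^3\le n^5(1+B/n)^3$. For $B\ge\sqrt n$ we have $(1+B/n)^n\ge e^{\sqrt n/2}$, which absorbs the polynomial factors. ∎

## 6 Complexity of Training

*Proof (of Theorem 3(a)).* For every feasible $w$ and every example, the matrix (1) has $B=e^{2\rho}\le e^{-2/5}\sqrt n<0.7\sqrt n$. So Theorem 1(a) applies.

The objective (2) is convex. Choose $l$ uniformly, and draw $y$ from the current model for $x_l$. Then $\phi(x_l,y)-\phi(x_l,y_l)$ is an unbiased estimate of the gradient, and its norm is at most $2n$. After $T$ steps, averaged projected stochastic gradient descent has expected excess objective $O(n\rho/\sqrt T)$ (Nemirovski et al., 2009).

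Choose $T$ so that this is at most $\epsilon/8$, and draw each sample within total variation distance $1/(8T)$. By Markov's inequality and a coupling with exact samples, the output is $\epsilon$-optimal with probability at least $3/4$. ∎

The same proof allows a quadratic regulariser with a polynomially bounded coefficient. It also allows any convex parameter set of polynomial diameter with efficient projections, provided all arc scores on it are bounded by $\rho$. For the tensor product features of Vembu (2009), each arc may thus have its own parameter vector of norm $\frac14\ln n-\frac15$, for inputs of norm at most one.

*Proof (of Theorem 3(b)).* Let $C'=\frac12\ln C$, so that $B=e^{2\rho}=C\sqrt n$. For large $n$ we have $e^\rho\le\sqrt n$. Theorem 2(a) therefore applies with $d=e^\rho$ for routes and $d=0$ for tours.

A hard matrix has the form (1) with scores $\rho\sigma_{ij}$, where $\sigma_{ij}\in\{-1,1\}$. Let $\sigma(y)$ be the sum of these signs over the arcs of $y$, and put
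$$g(w)=\ln\sum_{y\in\mathcal Y}e^{w\sigma(y)},\qquad g^*(a)=\max_{|w|\le\rho}\,[aw-g(w)].$$
Then $\ln Z(A)=n\rho+g(\rho)$, so it is NP-hard to find $g(\rho)$ within additive error $o(\sqrt n)$. We show that a training algorithm finds it within $O(\ln n)$.

*Step 1: approximate maximisers.* Fix an integer $a\in[-n,n]$. Take one example with features $\sigma_{ij}$ and any label $y_0$. Its loss is $g(w)-w\sigma(y_0)$.

Put $\eta=(a-\sigma(y_0))/n^4$, and add $n^4$ copies of a second example. Its features are $\eta$ on both arcs between places 1 and 2, $-\eta$ on both arcs between places 1 and 3, and zero elsewhere. Its label is a tour in which 1 is adjacent to 2 but not to 3.

For uniform $y\in\mathcal Y$, the feature sum of this example is symmetric about zero and takes values in $\{-\eta,0,\eta\}$. Its loss is therefore $\ln|\mathcal Y|-\eta w$, up to an error of at most $\eta^2\rho^2/2$. Since $|\eta|\le2/n^3$, the total loss equals $g(w)-aw$ plus a constant, up to an error of at most $2\rho^2/n^2$.

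For large $n$, training to inverse polynomial accuracy thus returns $w_a\in[-\rho,\rho]$ with
$$aw_a-g(w_a)\ge g^*(a)-1/n .\tag{9}$$
The parameters satisfying (9) form an interval. By taking medians of repeated runs, we may assume that (9) holds for all $2n+1$ values of $a$.

*Step 2: integration.* From (9) and the definition of $g^*$,
$$w_a-1/n\le g^*(a+1)-g^*(a)\le w_{a+1}+1/n .$$
Summing these inequalities, we obtain for every integer $a\in[-n,n]$
$$\Big|g^*(n)-g^*(a)-\sum_{j=a}^{n-1}w_j\Big|\le2\rho+2 .$$

Since $|g'|\le n$, we have $g^*(n)=n\rho-g(\rho)$. The minimum of $g^*$ is $-g(0)=-\ln|\mathcal Y|$, attained at $a=g'(0)\in[-n,n]$. As $g^*$ is $\rho$-Lipschitz, its minimum over the integers in $[-n,n]$ is within $\rho$ of this value. Hence
$$g(\rho)=n\rho+\ln|\mathcal Y|-\max_a\sum_{j=a}^{n-1}w_j+O(\rho).$$
The number $|\mathcal Y|$ is $(n-1)!$ for tours and $\sum_{i=3}^n\binom ni(i-1)!$ for routes. We have thus computed $g(\rho)$ within $O(\ln n)$. This places NP in BPP, which implies NP = RP. ∎

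## 7 Conclusions

For cycles, a uniform sampler suffices for approximate counting and for training up to a weight ratio of order $\sqrt n$, provided it is applied to the pieces of the current structure. Beyond that order, no polynomial-time method succeeds unless NP = RP, and the permanent attains the best approximation factor up to a constant in the exponent. Two questions remain open.

**The critical constant.** Our results leave the window between $\sqrt{n/2}$ and $C\sqrt n$ undecided. The constant $C$ comes from the PCP theorem and is large. Closing the window appears to require the exact threshold for counting weighted systems of disjoint paths in a general digraph.

**Forbidden arcs.** We have assumed that every arc has positive weight, so that the number of completions depends only on the number of paths. It would be useful to extend Proposition 6 to sparse networks with good expansion.
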